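\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar\lambda}

\title{The Speed of Balanced Social Learning\\ with Many Quality Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How slow must transparent social learning be in order to be efficient when quality takes more than two values? Myopic Bayesian agents choose among ex ante identical actions whose values lie in a compact set. Tastes are exchangeable, have range $\lb$, and have a density bounded above and below. A designer who does not know the prior picks one experiment, which generates a public signal about each chosen action. For generic $\lb$, we find the optimal tradeoff over all experiments, up to logarithmic factors. It is governed by an integer $D$, the \emph{depth} of the set of values. Efficiency with probability $1-\eps$ takes $\eps^{-(D-1)}$ periods, and minimax regret over $T$ periods is $T^{1-1/D}$. On the unit interval, $D=\lfloor 1/\lb\rfloor$. With $J$ values that are pairwise more than $\lb$ apart, and positive prior weights above a small fixed bound, minimax regret is of exact order $(\log T)^{J-1}$. Widening the range of tastes can raise minimax regret from polylogarithmic to polynomial. A designer who can also delay disclosure always attains logarithmic regret.
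\end{abstract}

\section{Introduction}

When people learn from one another's experiences, an early lead can end the sampling of a good alternative. If tastes differ, this is costly even when the leader is excellent, since some people would have been better served by its rival. Koh and Li (2026) call learning \emph{balanced} when it avoids this outcome. They show that, for two actions that are each either good or bad, rare conclusive bad news delivers balance without concealing any signal. Under their path balance condition, the probability of inefficiency is exponentially small in the time that learning takes. Balance is therefore cheap in their model.

They leave open what happens with richer sets of values, and how speed should be traded against balance. We address the two questions together. Approximate efficiency remains attainable on rich scales, but its cost can be of a different order.

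Our model has any number of ex ante identical actions, with values in a compact \emph{scale} $\Theta\subset[0,1]$. An agent's payoff is the value of her action plus a taste in $[0,\lb]$. Each choice produces a public signal about the chosen action. The designer may use any experiment, but it must be the same for all actions, dates and priors. One can think of a platform that uses a single review format across product categories, each with its own distribution of quality.

\paragraph{The frontier under full transparency.}
Cut the scale into \emph{clusters} at its gaps longer than $\lb$. Its \emph{depth} $D$ is the largest number of successive upward steps longer than $\lb$ that all land in one cluster. Theorem~\ref{t:main} shows that, for generic $\lb$ and up to logarithmic factors, holding the probability of inefficiency below $\eps$ takes $\eps^{-(D-1)}$ periods. The lowest regret that can be guaranteed over $T$ periods is $T^{1-1/D}$. The binary model has depth one. An interval of values that is just over ten times as wide as the range of tastes has depth ten, and there no experiment guarantees regret of smaller order than $T^{0.9}$.

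The reason is that a rich scale poses several questions, and balance requires answering them one at a time. Take values $u<v<w$ that are more than $\lb$ apart. Society can work from the top down, separating $w$ from $\{u,v\}$ first, or from the bottom up, separating $u$ from $\{v,w\}$ first. We prove that every nearly efficient experiment does one or the other. From the top down, the second question must be answered more slowly than the first by a factor of order $\log(1/\eps)$. From the bottom up, the factor is $1/\eps$. When $v$ and $w$ lie in one cluster, the cheap order is unavailable: it would separate two neighboring values, both of which serve some tastes, before the lower one had been distinguished from $u$. Depth counts how often the expensive order is forced.

\paragraph{What if values are far apart?}
When all $J$ values are more than $\lb$ apart, the cheap order is available throughout. Theorem~\ref{t:sep} shows that each additional value then costs exactly one logarithm. Over priors whose positive weights exceed a small fixed bound, minimax regret is of order $(\log T)^{J-1}$.

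\paragraph{Does diversity help?}
Not always. On five equally spaced values from $0$ to $1$, minimax regret is polylogarithmic if $\lb<1/4$, but at least of order $\sqrt T$ if $1/4<\lb<1/2$. Wider tastes produce more exploration, but they also enlarge the set of actions that society must keep in use.

\paragraph{What does transparency cost?}
A designer who can both choose the experiment and postpone disclosure attains regret $O(\log T)$ on every scale (Proposition~\ref{p:delay}). For generic $\lb$, transparency thus has a polynomial cost exactly when $D\ge2$.

\subsection{Related Literature}

\noindent\textbf{Social learning from outcomes.}
The closest work is Koh and Li (2026), whose model we extend. Three ideas in our proofs are theirs: rare bad news moves beliefs in tandem; the tandem can be controlled with the Azuma--Hoeffding and Gr\"onwall inequalities; and Ville's inequality makes an abandonment permanent. They allow asymmetric actions, which we do not. With binary values there is only one question to answer, so the ordering problem behind our rates does not arise. Acemoglu et al.\ (2022) study how a rating system affects the speed of learning about one product. Garg and Johari (2019) design binary ratings to learn a ranking quickly.

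\medskip\noindent\textbf{Greedy bandits.}
Banihashem et al.\ (2023) establish learning failures for myopic agents with common preferences. Slivkins, Xu and Zuo (2025) characterize when a frequentist greedy rule has sublinear regret, given a finite model class and its feedback. Myopic behavior performs well when contexts are diverse enough (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021), or when tastes can overturn any difference in quality (Schmit and Riquelme, 2018). We treat narrower tastes and optimize the regret of the Bayesian greedy rule over all experiments. We know of no earlier polynomial rates for that problem.

\medskip\noindent\textbf{Many states and information design.}
In observational learning, Kartik et al.\ (2024) show that the role of unbounded beliefs (Smith and S{\o}rensen, 2000) changes when there are more than two states. Like them, we require learning for every prior. Kremer, Mansour and Perry (2014), Che and H\"orner (2018) and Immorlica et al.\ (2018) induce exploration by controlling what agents see of the past. Outside Section~\ref{s:design}, our designer has no such control.

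\section{Model}

\paragraph{Actions, values, tastes.}
There are $K\ge2$ actions. Their values $\theta_1,\dots,\theta_K$ are drawn independently from a prior $\mu$ on a compact set $\Theta\subset[0,1]$. At each date $t=0,1,\dots$ a new agent arrives with tastes $\lambda_t$, drawn independently from a distribution $\nu$ on $[0,\lb]^K$. Action $i$ pays her $\theta_i+\lambda_{it}$. We assume that $\nu$ is exchangeable and has a density bounded above and away from zero. We also assume $0<\lb<\max\Theta-\min\Theta$, so that tastes alone do not keep every action in use.

\paragraph{Signals.}
An \emph{experiment} $\phi=(\phi^x)_{x\in\Theta}$ is any Markov kernel from $\Theta$ to a standard Borel space. Signals may be conclusive, and likelihood ratios may be unbounded. Given the values, each action $i$ has its own independent stream of i.i.d.\ signals with law $\phi^{\theta_i}$. Choosing $i$ publishes the next signal in its stream. This regime is \emph{full transparency}.

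\paragraph{Choices.}
Agents know $\mu$ and $\phi$. Let $M_i(n)$ be the posterior mean of $\theta_i$ given the first $n$ signals in stream $i$, and let $N_i(t)$ count the choices of $i$ before date $t$. Choices carry no information beyond the public signals, so the public expectation of $\theta_i$ is $m_{it}=M_i(N_i(t))$. Agent $t$ takes an action $i_t$ that maximizes $m_{it}+\lambda_{it}$. Ties have probability zero.

\paragraph{Efficiency and regret.}
Agent $t$ loses
\[
r_t=\max_i(\theta_i+\lambda_{it})-(\theta_{i_t}+\lambda_{i_tt})\in[0,2].
\]
As in Koh and Li (2026), the \emph{efficiency probability} is $V(\phi,\mu)=\Pr(r_t\to0)$. We measure losses along the way by the \emph{regret} $R_T(\phi,\mu)=\Ex\sum_{t<T}r_t$. The designer knows $(\Theta,K,\nu)$ and her target, $\eps$ or $T$. She does not know $\mu$.

\section{Speed and Balance under Transparency}

\paragraph{The depth of a scale.}
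A \emph{gap} of $\Theta$ is a maximal open interval in $[\min\Theta,\max\Theta]\setminus\Theta$. The gaps longer than $\lb$ divide $\Theta$ into \emph{clusters} $\Theta_1<\dots<\Theta_J$.

\begin{definition}[Depth]
A \emph{ladder of height $d$} is a sequence $u_0<u_1<\dots<u_d$ in $\Theta$ such that every step $u_k-u_{k-1}$ exceeds $\lb$ and $u_1,\dots,u_d$ lie in one cluster. The \emph{depth} $D\ge1$ is the greatest height of a ladder.
\end{definition}

The bottom point $u_0$ need not lie in the same cluster as the others. We exclude boundary values of $\lb$.

\begin{assumption}[Generic taste range]\label{a:gen}
No gap has length exactly $\lb$, and allowing steps of length exactly $\lb$ does not produce a higher ladder.
\end{assumption}

For a finite scale, it suffices that no two values differ by exactly $\lb$. For $\Theta=[0,1]$, the assumption says that $1/\lb$ is not an integer.

\begin{theorem}\label{t:main}
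Suppose Assumption~\ref{a:gen} holds. There are positive constants $c,C,\eps_0$, depending only on $(\Theta,K,\nu)$, such that the following hold for every $\eps\in(0,\eps_0]$.
\begin{itemize}
\item[(i)] \textbf{Attainability.} There is an experiment $\phi$ such that, for every prior $\mu$ and every $T\ge2$,
\[
V(\phi,\mu)\ge1-\eps,\qquad
R_T(\phi,\mu)\le C\eps T+C\eps^{-(D-1)}\log^C(1/\eps)\log T.
\]
\item[(ii)] \textbf{Necessity.} If an experiment $\phi$ has $V(\phi,\mu)\ge1-\eps$ for every prior, then for some prior $\mu$ and every $T$,
\[
R_T(\phi,\mu)\ge c\min\bigl\{T,\ \eps^{-(D-1)}\log(1/\eps)\bigr\}.
\]
\item[(iii)] \textbf{Minimax regret.} For every $T\ge2$,
\[
c\,T^{1-1/D}\le\inf_\phi\sup_\mu R_T(\phi,\mu)\le C\,T^{1-1/D}(1+\log T)^C.
\]
\end{itemize}
\end{theorem}

Part (ii) says that the average loss per period stays bounded away from zero for about $\eps^{-(D-1)}$ periods. The lower bounds use only a fixed finite list of priors, each with at most three support points.

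The experiment in part (i) combines three kinds of independent signals. The most frequent are nested complaints, each saying that the value lies below a given cluster, with harsher complaints being rarer. Next come reports that reveal the value, with higher values in a cluster being revealed more rarely. The last is a very noisy measurement, which eventually distinguishes the values at the top of each cluster. We call this \emph{graded bad news}. It sorts clusters from the top down, and the values inside a cluster from the bottom up.

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:main}. Let $h(x,y)$ be the squared Hellinger distance between $\phi^x$ and $\phi^y$, so that about $1/h(x,y)$ signals distinguish $x$ from $y$. The central step is a dichotomy. If inefficiency has probability at most $\eps$ under every prior, and $u<v<w$ are more than $\lb$ apart, then
\[
\frac{h(v,w)}{h(u,v)}\le C\eps\qquad\text{or}\qquad\frac{h(v,w)}{h(u,v)}\ge c\log(1/\eps).
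\]
To see why, let two actions both have value $v$. Balance between $v$ and $w$ requires signals that nearly rule out $w$. Since the experiment does not change over time, such a signal may arrive before $u$ has been ruled out. If the signal also nearly rules out $u$, then under a pessimistic prior the action jumps ahead of its twin. If it does not, then under an optimistic prior the action falls behind. Either event can end the sampling of a best action. So early arrivals must be very rare, or so common that the twin almost certainly receives one too.

A second lemma bounds the ratio by a constant when $v$ and $w$ share a cluster. Each step up a ladder then multiplies $h$ by at most $C\eps$, which gives the lower bounds. For the upper bound, we divide time into phases, one for each rate of bad news. Within a phase, actions that have received no news rise together, and actions that have received news are never far enough ahead to displace them.
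\end{proof}

\begin{example}[Two scales]
Let $\Theta=[0,1]$, with $1/\lb$ not an integer. There is one cluster and $D=\lfloor1/\lb\rfloor$. Up to logarithmic factors, minimax regret is $\sqrt T$ for $\lb\in(\frac13,\frac12)$ and $T^{2/3}$ for $\lb\in(\frac14,\frac13)$. The exponent tends to one as tastes narrow.

Next let $\Theta=\{0,\frac14,\frac12,\frac34,1\}$. If $\lb<\frac14$, each cluster is a point and $D=1$. If $\frac14<\lb<\frac12$, there is one cluster, and the ladder $(0,\frac12,1)$ gives $D=2$. If $\frac12<\lb<1$, then $D=1$ again. The regret exponent moves from $0$ to $\frac12$ and back to $0$ as tastes widen. \hfill$\diamondsuit$
\end{example}

\paragraph{How much does each additional value cost?}
For well separated values we can also identify the power of the logarithm. Let $\Delta_\alpha(\Theta)$ be the set of priors on a finite scale whose positive weights are all at least $\alpha$.

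\begin{theorem}\label{t:sep}
Suppose $\Theta$ consists of $J\ge2$ values that are pairwise more than $\lb$ apart. For every sufficiently small $\alpha>0$ there are $c,C>0$, depending only on $(\Theta,K,\nu,\alpha)$, such that for all $T\ge2$,
\[
c(\log T)^{J-1}\le\inf_\phi\sup_{\mu\in\Delta_\alpha(\Theta)}R_T(\phi,\mu)\le C(\log T)^{J-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rest}. In the experiment that attains the bound, the complaint that an action is not among the top $s$ values arrives, when true, with probability of order $(\log T)^{-s}$.

\section{The Value of Design}\label{s:design}

Now let the designer withhold signals. The following benchmark adapts the accumulation policy of Koh and Li (2026).

\begin{proposition}\label{p:delay}
Suppose that each signal reveals the value, or that $\Theta$ is finite and the laws $\phi^x$ are distinct. For a constant $C$ independent of the prior, consider the policy that is silent for $\lceil C\log T\rceil$ dates, then publishes the signals from those dates, and publishes nothing else. Its regret is $O(\log T)$, uniformly over priors.
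\end{proposition}

The proof is in Appendix~\ref{app:rest}. Agents are still myopic here, and the designer still does not know the prior. The comparison with Theorem~\ref{t:main} therefore isolates the value of controlling when evidence appears. A designer who can delay is able to rule out early arrivals. Under transparency she can make them unlikely only by making the signals rare at all dates.

\section{Conclusion}

For ex ante identical actions and generic taste ranges, the depth of the scale determines, up to logarithms, how quickly a transparent experiment can deliver balance under every prior. We close with two remarks.

\medskip\noindent\textbf{1. Coarsening and delay.}
Any fixed rule for coarsening or censoring individual reviews is itself an experiment, so our lower bounds apply to it. When $D\ge2$, no such rule comes close to delayed disclosure in the worst case over priors. Our upper bounds assume that the designer can choose any experiment. If she can only garble a given one, she may do worse.

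\medskip\noindent\textbf{2. What remains open.}
The lower bounds do not cover experiments tailored to a known prior or to individual actions. We have also not determined the logarithmic factors in Theorem~\ref{t:main}, or the rates at boundary values of $\lb$. Since our results concern orders of magnitude, they do not settle Koh and Li's conjecture that binary bad news traces the exact frontier in the binary model.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Acemoglu, D., A. Makhdoumi, A. Malekian and A. Ozdaglar (2022). Learning from reviews: The selection effect and the speed of learning. \emph{Econometrica} 90.

Banihashem, K., M. Hajiaghayi, S. Shin and A. Slivkins (2023). Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

Bastani, H., M. Bayati and K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science} 67.

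Che, Y.-K. and J. H\"orner (2018). Recommender systems as mechanisms for social learning. \emph{Quarterly Journal of Economics} 133.

Garg, N. and R. Johari (2019). Designing optimal binary rating systems. \emph{AISTATS}. arXiv:1806.06908.

Immorlica, N., J. Mao, A. Slivkins and Z. S. Wu (2018). Incentivizing exploration with selective data disclosure. arXiv:1811.06026.

Kannan, S., J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}.

Kartik, N., S. Lee, T. Liu and D. Rappoport (2024). Beyond unbounded beliefs: How preferences and information interplay in social learning. \emph{Econometrica} 92.

Koh, A. and R. Li (2026). Balanced social learning. arXiv:2610.25814.

Kremer, I., Y. Mansour and M. Perry (2014). Implementing the ``wisdom of the crowd''. \emph{Journal of Political Economy} 122.

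Schmit, S. and C. Riquelme (2018). Human interaction with recommendation systems. \emph{AISTATS}. arXiv:1703.00535.

Slivkins, A., Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Smith, L. and P. S{\o}rensen (2000). Pathological outcomes of observational learning. \emph{Econometrica} 68.
\par}

\appendix
\section{Preliminaries}

\paragraph{Notation.}
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they do not depend on the experiment, $\eps$ or $T$. We write $L=\log(1/\eps)$ and always take $\eps$ sufficiently small. Let $\Gamma_i(m)$ be the probability that action $i$ is chosen when the public means are $m$. Because $\lambda_t$ is drawn afresh, $\Gamma_i(m_t)$ is also the probability of $i_t=i$ given the values, all the streams and all earlier tastes.

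\subsection{Choices}

\begin{lemma}\label{l:choice}\leavevmode
\begin{itemize}
\item[(C1)] For each $\eta\in(0,\lb]$ there is $q(\eta)\in(0,1)$ such that $\Gamma_i(m)\ge q(\eta)$ whenever $m_i\ge\max_km_k-\lb+\eta$. If $m_i<\max_km_k-\lb$, no agent chooses $i$.
\item[(C2)] $|\Gamma_i(m)-\Gamma_k(m)|\le C|m_i-m_k|$.
\item[(C3)] Suppose $|m_i-\theta_i|\le e$ for every action that is chosen or optimal for some taste. Then the loss is at most $2e$, and its expectation over tastes is at most $Ce^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Taste differences are at most $\lb$, and the tastes with $\lambda_i-\lambda_k>\lb-\eta$ for all $k\ne i$ have positive probability. This gives (C1). Each difference $\lambda_i-\lambda_k$ has a bounded density, so $\Gamma_i$ is Lipschitz. By exchangeability, $\Gamma_k(m)=\Gamma_i(m')$, where $m'$ swaps coordinates $i$ and $k$. This gives (C2). In (C3), comparing the chosen and the optimal action bounds the loss by $2e$. A positive loss therefore requires two true payoffs to be within $2e$ of each other, which has probability at most $Ce$.
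\end{proof}

\subsection{Likelihood ratios}

Fix a finite set of values. Let $f_x$ be the density of $\phi^x$ with respect to a common measure. Let $\Pr_x$ be the law of one stream given value $x$, and let $F_x(n)$ be the product of $f_x$ over its first $n$ signals. Define
\[
h(x,y)=1-\int\sqrt{f_xf_y}=\tfrac12\int\bigl(\sqrt{f_x}-\sqrt{f_y}\bigr)^2\in[0,1].
\]
Its square root satisfies the triangle inequality. Ville's inequality states that a nonnegative supermartingale with initial mean $a$ ever reaches $r$ with probability at most $a/r$.

\begin{lemma}\label{l:lr}
Let $h=h(x,y)$, and let $H$ be an event determined by the first $n$ signals.
\begin{itemize}
\item[(L1)] $\Pr_x\bigl(F_y(j)\ge rF_x(j)\text{ for some }j\bigr)\le1/r$.
\item[(L2)] $\Pr_x\bigl(F_y(j)\ge rF_x(j)\text{ for some }j\ge k\bigr)\le r^{-1/2}e^{-kh}$.
\item[(L3)] $|\Pr_x(H)-\Pr_y(H)|\le\sqrt{2nh}$.
\item[(L4)] Let $\beta\in(0,1]$. If on $H$ none of the first $n$ signals lies in $\{f_y<\beta f_x\}$, then $\Pr_y(H)\ge\Pr_x(H)^2e^{-8nh/\beta}$.
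\item[(L5)] Let $H_0\supset H_1\supset\cdots$, with $H_j$ determined by the first $j$ signals and $\Pr_x(H_{k-1})\ge\frac34$. Let $\tau$ be the index of the first signal in a set $G$. Then
\[
\Pr_x(\tau\le k,\ H_{\tau-1})\ge\tfrac18\min\{1,k\phi^x(G)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Under $\Pr_x$, both $F_y/F_x$ and its square root are supermartingales, and the square root has mean $(1-h)^k$ at index $k$. This gives (L1) and (L2). The Hellinger affinity of $n$ signals is $(1-h)^n$, so their total variation distance is at most $\sqrt{1-(1-h)^{2n}}\le\sqrt{2nh}$. This is (L3).

For (L4), let $G=\{f_y<\beta f_x\}$. Off $G$ we have $(f_x-f_y)^2/f_y\le(4/\beta)(\sqrt{f_x}-\sqrt{f_y})^2$, where $0/0=0$. Hence
\[
\int_{G^c}\frac{f_x^2}{f_y}=\int_{G^c}\frac{(f_x-f_y)^2}{f_y}+1-2\phi^x(G)+\phi^y(G)\le1+\frac{8h}\beta.
\]
By Cauchy--Schwarz, $\Pr_x(H)^2\le\Pr_y(H)(1+8h/\beta)^n$.

For (L5), let $g=\phi^x(G)>0$. The probability equals $g\sum_{j<k}\Pr_x(\tau>j,H_j)$. The $j$th term is at least $\frac34-jg$, so at least $\min\{k,1/(4g)\}$ terms are at least $\frac12$.
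\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{app:main}

\paragraph{Outline.}
Sections~\ref{b:ab}--\ref{b:three} derive restrictions on any experiment that rarely leads to the abandonment of a useful action. Section~\ref{b:lower} turns these into the lower bounds. Section~\ref{b:exp} defines graded bad news, and Sections~\ref{b:one}--\ref{b:upper} analyze it.

\subsection{Three routes to abandonment}\label{b:ab}

Fix a finite set $\Theta'\subset\Theta$ with at least two points. Constants in Sections~\ref{b:ab}--\ref{b:lower} may depend on it. Let $h_*$ be the least value of $h$ over distinct pairs in $\Theta'$. We begin with Le Cam's two-point argument.

\begin{lemma}\label{l:lecam}
Let $x<y$ attain $h_*$, and let $\mu$ be uniform on $\{x,y\}$. Then $R_T(\phi,\mu)\ge c\min\{T,1/h_*\}$ for every $T$.
\end{lemma}

\begin{proof}
The states $(y,x,x,\dots,x)$ and $(x,y,x,\dots,x)$ each have probability $2^{-K}$. The choice at date $t$ depends only on tastes and on the first $t$ signals of each stream. As in (L3), the laws of these signals in the two states are within $\sqrt{4th_*}$ in total variation. This is at most $\frac12$ for $t\le1/(16h_*)$. For such $t$ and any $\lambda_t$, the probabilities of missing the action of value $y$ in the two states sum to at least $\frac12$. With positive probability all tastes are within $(y-x)/2$ of each other, and then a miss costs at least $(y-x)/2$.
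\end{proof}

If $h_*=0$, this lemma gives all our lower bounds. So assume $h_*>0$, and define the event
\[
\mathcal A=\bigl\{\theta_2>\max_i\theta_i-\lb,\text{ and action 2 is chosen at most }C_*/h_*\text{ times in total}\bigr\}.
\]
Call $\phi$ \emph{$\eps$-safe} if $\Pr(\mathcal A)\le\eps$ under every prior in $\Delta_{\alpha_0}(\Theta')$. The arguments below use finitely many priors, and sample sizes of at most $C/h_*$. Neither these priors nor these constants depend on $\phi$, $\eps$, $\alpha_0$ or $C_*$. We fix $\alpha_0\le\frac12$ small enough and $C_*$ large enough to cover them all. Through the end of Section~\ref{b:three}, $\phi$ is $\eps$-safe.

Call two values \emph{far} if they differ by more than $\lb$. Choose $\eta\in(0,\lb/2]$ such that far values in $\Theta'$ differ by at least $\lb+3\eta$. A \emph{test prior} is one whose least support point $u$ is far from all its other support points. Let $O(n)$ be an action's posterior odds against $u$ after $n$ signals. Under $\Pr_u$, $O$ is a supermartingale. Call the action \emph{low} at $n$ if $O(n)\le\eta$, and \emph{high} at $n$ if $O(n)\ge1/\eta$.

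A low action has mean at most $u+\eta$. A high action has mean at least $u+(1-\eta)(\lb+3\eta)\ge u+\lb+2\eta$. So a low action is never chosen while another is high. Also, an action is chosen with probability at least $q_0=q(\lb/2)$ whenever all the others are low. Put $A=\lceil8/q_0\rceil$.

\begin{lemma}\label{l:routes}
Fix a test prior in $\Delta_{\alpha_0}(\Theta')$ and support points $x,y\ne u$ with $|x-y|<\lb$, possibly equal. Let $k\ge1$ and $Ak\le C_*/h_*$. With $C$ depending only on $K$ and the least positive prior weight:
\begin{itemize}
\item[(a)] if $O(0)\le\eta$, then $q_0^k\,\Pr_x(\text{high at all }n\ge k)\le C\eps$;
\item[(b)] if $O(0)\le\eta/2$, then $\Pr_x(\text{high at all }n\ge k)\,\Pr_y(\text{low at all }n\le Ak)\le C\eps$;
\item[(c)] $\Pr_x(\text{high at all }n\ge0)\,\Pr_y(\text{low at some }n\le k)\le C\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the state $(x,y,u,\dots,u)$. In this state $\mathcal A$ has probability at most $C\eps$. In each part, the $\Pr_x$ event concerns stream 1 and the $\Pr_y$ event concerns stream 2.

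(a) Given the streams, the first $k$ agents all choose action 1 with probability at least $q_0^k$, because unsampled actions are low. If action 1 is high from then on, action 2 is never chosen.

(b) By Ville's inequality, each of the streams $3,\dots,K$ is low forever with probability at least $\frac12$. Fix streams with this property and with the two properties in the statement. In each of the first $Ak$ dates, action 1 is chosen with conditional probability at least $q_0$. Its count thus dominates a binomial variable with mean at least $8k$, and by Chebyshev's inequality it reaches $k$ with probability at least $\frac12$. From that date on, action 1 is high and action 2 is low, so $\mathcal A$ occurs.

(c) Action 2 cannot be chosen at a count at which it is low. Hence it is chosen at most $k$ times.
\end{proof}

\subsection{Two values}

The next lemma shows that far values must be separated slowly, steadily, and by bad news. Let $\gamma=\eta^2/32$.

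\begin{lemma}\label{l:pair}
Let $x<y$ be far values in $\Theta'$, and let $h=h(x,y)$.
\begin{itemize}
\item[(i)] $h\le C/L$.
\item[(ii)] For each fixed $R\ge2$ there is $C_R\ge1$ such that
\[
\Pr_y\bigl(F_y(n)<RF_x(n)\text{ for all }n\le C_R/h\bigr)\le C_R\eps.
\]
\item[(iii)] $\phi^y(f_x<\gamma f_y)\le C\eps h$.
\item[(iv)] For each fixed $\beta\in(0,1]$ and all small enough $\eps$, $\phi^x(f_y<\beta f_x)\ge ch$.
\end{itemize}
\end{lemma}

We use (ii) for only two values of $R$, so the list of test priors is finite.

\begin{proof}
Take the prior on $\{x,y\}$ with $O(0)=\eta/R$. An action is low when $F_y\le RF_x$, and high when $F_x\le(\eta^2/R)F_y$. By (L2) there is $k\le C/h$, with $C$ depending on $R$, such that $\Pr_y(\text{high at all }n\ge k)\ge\frac12$. Apply Lemma~\ref{l:routes} with both values equal to $y$. Part (b) gives (ii). Part (a) gives $q_0^k\le C\eps$, so $k\ge cL$, which is (i).

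For (iii), take $R=4$ and now let $k=\lfloor1/(32Ah)\rfloor$. By (i), $k\ge1/(64Ah)$. By (L1) and (L3), $\Pr_y(\text{low at all }n\le Ak)\ge\frac34-\frac14$. Lemma~\ref{l:routes}(b) then gives
\[
\Pr_y(\text{high at all }n\ge k)\le C\eps.
\]
Let $G=\{f_x<\gamma f_y\}$ and $H_j=\{F_x(n)\le4F_y(n)\text{ for all }n\le j\}$, so that $\Pr_y(H_j)\ge\frac34$. On the event in (L5) we have $F_x(\tau)/F_y(\tau)\le4\gamma$. By (L1) applied to the later signals, this ratio stays at most $8\gamma=\eta^2/4$ with conditional probability at least $\frac12$. The action is then high from $\tau$ on. Hence $\min\{1,k\phi^y(G)\}\le C\eps$, which gives (iii).

For (iv), let $G=\{f_y<\beta f_x\}$ and $n=\lfloor C_4/h\rfloor$, and suppose that $n\phi^x(G)\le\frac14$. Let $H$ be the event that $F_y(j)<4F_x(j)$ for all $j\le n$ and that the first $n$ signals avoid $G$. Then $\Pr_x(H)\ge\frac12$. By (L4), $\Pr_y(H)\ge\frac14e^{-8C_4/\beta}$. For small $\eps$ this contradicts (ii). Thus $\phi^x(G)>1/(4n)\ge h/(4C_4)$.
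\end{proof}

\subsection{Three values}\label{b:three}

\begin{lemma}[Dichotomy]\label{l:dich}
Let $u<v<w$ be pairwise far values in $\Theta'$, and let $\omega=h(v,w)/h(u,v)$. Then $\omega\le C\eps$ or $\omega\ge cL$.
\end{lemma}

\begin{proof}
We may assume $C'\eps\le\omega\le c'L$, for a large constant $C'$ and a small constant $c'\le1$ chosen below. Set
\[
a=\eta\gamma/32,\qquad b=4/\eta,\qquad\beta=a/b,\qquad R=2/(a\eta).
\]
Use the test prior with weights proportional to $(1,a,b)$ on $(u,v,w)$, so that $O=(aF_v+bF_w)/F_u$. We bound from below the two probabilities in Lemma~\ref{l:routes}(c), with both values equal to $v$.

\smallskip\noindent\emph{Step 1: one action falls.}
Let $G=\{f_w<\beta f_v,\ f_u\ge\gamma f_v\}$. Apply Lemma~\ref{l:pair}(iv) to $(v,w)$ and Lemma~\ref{l:pair}(iii) to $(u,v)$. For $C'$ large,
\[
\phi^v(G)\ge ch(v,w)-C\eps h(u,v)\ge\tfrac c2\,h(v,w).
\]
Let $k=\lfloor1/(128h(u,v))\rfloor+1$. Let $H_j$ be the event that $F_v(n)\le16F_u(n)$ and $F_w(n)\le16F_u(n)$ for all $n\le j$. By (L1), $\Pr_u(H_{k-1})\ge\frac78$. By (L3), $\Pr_v(H_{k-1})\ge\frac34$. On the event in (L5), $O(\tau)\le16(a+b\beta)/\gamma=\eta$. Therefore
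\begin{equation}\label{e:fall}
\Pr_v(\text{low at some }n\le k)\ge c\min\{1,\omega\}.
\end{equation}

\smallskip\noindent\emph{Step 2: the other action stays high.}
We show that an action of value $v$ can pass for $w$ until $u$ has been ruled out. Let $n=\lfloor C_R/h(u,v)\rfloor$, with $C_R$ from Lemma~\ref{l:pair}(ii) for $(u,v)$. Let $H$ be the event that $F_u(j)\le4F_w(j)$ for all $j\le n$, and that the first $n$ signals avoid $\{f_v<\gamma f_w\}$. On $H$ the action is high at every $j\le n$. By (L1) and Lemma~\ref{l:pair}(iii) for $(v,w)$,
\[
\Pr_w(H)\ge\tfrac34-C\eps\omega\ge\tfrac12.
\]
By (L4), $\Pr_v(H)\ge\frac14e^{-C''\omega}$, where $C''=8C_R/\gamma$. Take $c'\le1/(2C'')$, so that $e^{-C''\omega}\ge\sqrt\eps$.

Let $\tau'$ be the first index at which $F_v\ge RF_u$. By Lemma~\ref{l:pair}(ii), $\Pr_v(\tau'>n)\le C_R\eps$. Hence, for small $\eps$,
\[
\Pr_v(\tau'\le n,\text{ high at all }j\le\tau')\ge\tfrac14e^{-C''\omega}-C_R\eps\ge\tfrac18e^{-C''\omega}.
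\]
This event is determined at $\tau'$. By (L1), with conditional probability at least $\frac12$ we have $F_v\ge(R/2)F_u$ at all later indices. In that case $O\ge aR/2=1/\eta$ at those indices. Therefore
\begin{equation}\label{e:stay}
\Pr_v(\text{high at all }j\ge0)\ge\tfrac1{16}e^{-C''\omega}.
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.}
By \eqref{e:fall}, \eqref{e:stay} and Lemma~\ref{l:routes}(c), $\min\{1,\omega\}e^{-C''\omega}\le C\eps$. If $\omega\ge1$, the left side is at least $\sqrt\eps$, which is impossible for small $\eps$. So $\omega<1$, and then $\omega\le C\eps$.
\end{proof}

\begin{lemma}[Neighbors]\label{l:close}
Let $u,x,y\in\Theta'$ satisfy $x,y>u+\lb$ and $0<|x-y|<\lb$. Then $h(u,x)\le Ch(u,y)$.
\end{lemma}

\begin{proof}
Use weights proportional to $(1,\eta/16,\eta/16)$ on $(u,x,y)$. By (L2) there is $k\le C/h(u,x)$ with $\Pr_x(\text{high at all }n\ge k)\ge\frac12$. Under $\Pr_u$, an action is low forever with probability at least $\frac78$. By (L3) and Lemma~\ref{l:routes}(b),
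\[
\tfrac78-\sqrt{2Ak\,h(u,y)}\le\Pr_y(\text{low at all }n\le Ak)\le C\eps.
\]
Hence $k\,h(u,y)\ge c$.
\end{proof}

\subsection{The lower bounds}\label{b:lower}

Take a ladder $u_0<\dots<u_D$. By Assumption~\ref{a:gen}, the longest gap in $[u_1,u_D]$, if there is one, is shorter than $\lb$. So a fine enough finite net of $\Theta\cap[u_1,u_D]$ has consecutive points less than $\lb$ apart. Let $\Theta'$ consist of this net and the ladder.

Suppose $\phi$ is $\eps$-safe, and let $1\le k<D$. Applying Lemma~\ref{l:close} along the points of $\Theta'$ from $u_k$ to $u_{k+1}$ gives $h(u_{k-1},u_{k+1})\le Ch(u_{k-1},u_k)$. By the triangle inequality, $h(u_k,u_{k+1})\le Ch(u_{k-1},u_k)$. For small $\eps$ this excludes the second alternative in Lemma~\ref{l:dich}. Hence $h(u_k,u_{k+1})\le C\eps\,h(u_{k-1},u_k)$. Since $h(u_0,u_1)\le C/L$ by Lemma~\ref{l:pair}(i),
\begin{equation}\label{e:hstar}
1/h_*\ge c\,\eps^{-(D-1)}L.
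\end{equation}

Because $\Theta'$ is finite, there is $\eta'\in(0,\lb/2)$ such that $\theta_2\ge\max_i\theta_i-\lb+2\eta'$ on $\mathcal A$. Call an agent a \emph{fan} if $\lambda_2-\lambda_i\ge\lb-\eta'$ for all $i\ne2$. Fans have some probability $q'>0$. On $\mathcal A$, each fan who does not choose action 2 loses at least $\eta'$.

\begin{proof}[Proof of part (ii)]
Infinitely many fans arrive almost surely, so $r_t\not\to0$ almost surely on $\mathcal A$. The hypothesis therefore makes $\phi$ $\eps$-safe. Now combine \eqref{e:hstar} with Lemma~\ref{l:lecam}.
\end{proof}

\begin{lemma}\label{l:reg}
For any finite $\Theta'$ as in Section~\ref{b:ab}, let $\bar R$ be the supremum of $R_T(\phi,\mu)$ over $\Delta_{\alpha_0}(\Theta')$. Either $\bar R\ge cT$, or else $\bar R\ge c/h_*$ and $\phi$ is $\eps$-safe for $\eps=C\bar R/T$, with $\eps$ small enough for the preceding lemmas.
\end{lemma}

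\begin{proof}
If $T<4C_*/(q'h_*)$, Lemma~\ref{l:lecam} gives $\bar R\ge cT$. Otherwise it gives $\bar R\ge c/h_*\ge c$. Except with probability $e^{-q'T/8}$, at least $q'T/2$ of the first $T$ agents are fans. On $\mathcal A$, at most $q'T/4$ of them choose action 2. So under each prior in $\Delta_{\alpha_0}(\Theta')$,
\[
\bar R\ge\tfrac14\eta'q'T\bigl(\Pr(\mathcal A)-e^{-q'T/8}\bigr).
\]
Since $\bar R\ge c$, this gives $\Pr(\mathcal A)\le C\bar R/T$. If the last quantity is not small, then $\bar R\ge cT$.
\end{proof}

\begin{proof}[Proof of the lower bound in part (iii)]
By Lemma~\ref{l:reg} and \eqref{e:hstar}, either $\bar R\ge cT$ or $\bar R\ge c(T/\bar R)^{D-1}$. Both imply $\bar R\ge cT^{1-1/D}$.
\end{proof}

\subsection{Graded bad news}\label{b:exp}

From here on, constants do not depend on the prior.

\paragraph{Bands and levels.}
By Assumption~\ref{a:gen} and compactness of the clusters, there is $\kappa\in(0,\lb/2]$ such that allowing all steps of length at least $\lb-\kappa$, with the clusters unchanged, produces no ladder higher than $D$. Divide each cluster into \emph{bands} from the bottom. If $a$ is the least point not yet assigned, the next band consists of the cluster's points in $[a,a+\lb-\kappa)$.

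The least points of successive bands are at least $\lb-\kappa$ apart, so $\Theta_1$ has at most $D+1$ bands. Any other cluster has at most $D$, because $\min\Theta$ can serve as $u_0$. The top band of each cluster receives no level. Among the remaining bands, the $b$th band of $\Theta_1$ has \emph{level} $b$, and the $b$th band of any other cluster has level $b+1$. All levels lie in $\{1,\dots,D\}$. Let $S=J-1+D$ and define
\[
U_s=\begin{cases}\Theta_1\cup\dots\cup\Theta_{J-s},&1\le s<J,\\
\text{the union of the bands of level }s-J+1,&J\le s\le S.\end{cases}
\]

\paragraph{Parameters.}
Let $\alpha\in[\eps,1/e]$ and $X=\log(1/\alpha)\in[1,L]$. We take $\alpha=\eps$ for Theorem~\ref{t:main} and a fixed $\alpha$ for Theorem~\ref{t:sep}. Let $q=q(\kappa/2)$, $A_1=2(1+\log(2/\kappa))/q$ and $A_2=\max\{3A_1,32K/q\}$. Set
\[
\rho=\frac{\rho_0}{LX},\quad p_s=\rho^s\eps^{\max\{s-J,0\}},\quad t_0=0,\quad t_s=\Bigl\lceil\frac{A_2L}{p_s}\Bigr\rceil,\quad\sigma^2=\frac{t_S}{\rho^2},\quad\delta=20A_2\rho L.
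\]
We choose the constant $\rho_0$ small, and then take $\eps$ small. In particular, $\delta\le\kappa/4$ and $p_st_{s-1}\le2A_2\rho_0\le1$. For $s>J$ we have $p_st_{s-1}\le\eps$.

\paragraph{The experiment.}
A signal about value $x$ has $S+1$ independent components. If $x\in U_s$, component $s$ \emph{reports} with probability $p_s$. Otherwise it is silent. For $s<J$, a report says only that $x\in U_s$. For $s\ge J$, a report reveals $x$. The last component is $x+\sigma\zeta$, with $\zeta$ standard normal.

\paragraph{The good event.}
Let $\xi_{is}$ be the index of the first report from component $s$ in stream $i$. Let $W(t)=\sqrt{2t\log(4t^2/\eps)}$. Let $\mathcal G$ be the event that the following hold for every action $i$.
\begin{itemize}
\item[(G1)] The band containing $\theta_i$ has prior mass at least $\alpha$.
\item[(G2)] If $\theta_i\in U_s$, then $\xi_{is}\le2L/p_s$.
\item[(G3)] If $s>J$, then $\xi_{is}>t_{s-1}$.
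\item[(G4)] For $n\le t_S$ and $x\in\Theta$, the log-likelihood ratio of $x$ to $\theta_i$ from the first $n$ normal components is at most $\rho L$ in absolute value.
\item[(G5)] Once the posterior odds against the band of $\theta_i$ are at most $\eps^2$, they never exceed $\eps$.
\item[(G6)] $|N_i(t)-\sum_{r<t}\Gamma_i(m_r)|\le W(t)$ for all $t\ge1$.
\end{itemize}

We claim that $\Pr(\mathcal G^c)\le C\eps$. Condition (G1) fails with probability at most $C\eps$ if $\alpha=\eps$, and with probability zero if $\mu\in\Delta_\alpha(\Theta)$. Conditions (G2) and (G3) are bounds on geometric variables. For (G4), the partial sums of the $\zeta$'s stay within $2\sqrt{t_SL}$ up to index $t_S$, except with probability $2\eps^2$. The log-likelihood ratio is then at most $2\rho\sqrt L+\rho^2/2\le\rho L$ in absolute value. For (G5), the odds against a band are a supermartingale conditional on the value lying in that band, so Ville's inequality applies. Finally, by the Azuma--Hoeffding inequality, (G6) fails at date $t$ with probability at most $\eps/(2t^2)$.

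We will use two estimates. First, for $t\le t_S$,
\begin{equation}\label{e:W}
W(t)\le C\sqrt{tL},
\end{equation}
where $C$ depends only on $D$ once $\eps$ is small. Second, suppose an action has $n\le t_s$ signals and all its components after $s$ have been silent. On $\mathcal G$, these components and the normal one multiply the posterior density by a factor proportional to a function with values in $[(1-4A_2\rho L)e^{-\rho L},\,e^{\rho L}]$. This \emph{weak evidence} moves the posterior mean by at most $\delta/2$.

\subsection{One phase}\label{b:one}

\emph{Phase $s$} consists of the dates $t_{s-1}\le t\le t_s$. The next lemma holds path by path on $\mathcal G$.

\begin{lemma}\label{l:phase}
Let $I$ be a union of bands with $\mu(I)>0$, such that $I\cap U_s$ lies below $I\setminus U_s$. Let $g(n)$ be the mean of $\mu$ after conditioning on $I$ and reweighting $U_s$ by $(1-p_s)^n$. Suppose that at each date of phase $s$ some actions are designated \emph{live}, that the set of live actions never grows, and that:
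\begin{itemize}
\item[(P1)] each live action has $\theta_i\in I$, has had no report from component $s$, and satisfies $|m_{it}-g(N_i(t))|\le\delta$;
\item[(P2)] each other action has $m_{it}\le g(0)+\lb-\kappa$.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] whenever there is a live action, some live action has $\Gamma_i\ge q$;
\item[(b)] if some action that is live at $t_{s-1}$ has $\theta_i\notin U_s$, then all live actions have $\Gamma_i\ge q$ throughout the phase;
\item[(c)] every action that is live at $t_s$ has $\theta_i\notin U_s$ and $N_i(t_s)\ge8L/p_s$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $p=p_s$. The function $g$ is nondecreasing. So by (P1) and (P2), an action that is not live leads a live one by at most $\lb-\kappa/2$. Applying (C1) to the live action with the highest mean gives (a). Moreover, all live actions have $\Gamma_i\ge q$ at any date at which
\begin{equation}\label{e:tandem}
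|g(N_i)-g(N_k)|\le\kappa/2\quad\text{for all live }i,k.
\end{equation}
Indeed, their means are then within $\kappa\le\lb-\kappa/2$ of each other.

\smallskip\noindent\emph{Part (b).}
We prove \eqref{e:tandem}. It is trivial if $g$ is constant. Otherwise
\[
g(n)=g_-+(g_+-g_-)\,\ell(\chi+\tilde pn),\qquad\ell(z)=\frac{e^z}{1+e^z},\qquad\tilde p=-\log(1-p)\in[p,2p],
\]
where $0\le g_-\le g_+\le1$ and $\chi=\log[\mu(I\setminus U_s)/\mu(I\cap U_s)]$. By (G1) and the hypothesis of (b), $\chi\ge-X$. Let $t'=t_{s-1}+\lceil A_1X/p\rceil$, so that $t'\le3A_1X/p\le t_s$. By \eqref{e:W}, $pW(t')\le C\sqrt{\rho_0}$.

We show by induction on $t\in[t_{s-1},t']$ that $\tilde p|N_i(t)-N_k(t)|\le\kappa$ for all live $i,k$. Since $\ell'\le\frac14$, this implies \eqref{e:tandem}. Suppose the claim holds at the earlier dates of the phase. Take $i,k$ live at $t$, and put $y_r=\tilde p|N_i(r)-N_k(r)|$. Using (G6), (C2), (P1) and $\ell'(z)\le e^{-|z|}$, we obtain for $t_{s-1}\le r\le t$
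\[
y_r\le\tilde p\bigl[t_{s-1}+2W(t')+C\delta t'\bigr]+C\sum_{r'=t_{s-1}}^{r-1}p\,e^{-|\chi+\tilde pN_i(r')|}\,y_{r'}.
\]
The first term is at most $C\sqrt{\rho_0}$.

To bound the coefficients in the sum, note that action $i$ has had $\Gamma_i\ge q$ at all earlier dates of the phase. By (G6), $N_i(r_2)-N_i(r_1)\ge q(r_2-r_1)-2W(t')$ for $t_{s-1}\le r_1\le r_2\le t$. So $\chi+\tilde pN_i$ spends at most $C/p$ dates in any interval of length one. Summing over such intervals gives
\[
\sum_{r'=t_{s-1}}^{t-1}p\,e^{-|\chi+\tilde pN_i(r')|}\le C.
\]
The discrete Gr\"onwall inequality now gives $y_t\le C\sqrt{\rho_0}$, with $C$ independent of $\rho_0$. This is at most $\kappa$ for small $\rho_0$, which completes the induction.

At date $t'$, each live action has $N_i\ge qA_1X/p-W(t')\ge qA_1X/(2p)$. From then on $\chi+\tilde pN_i\ge\log(2/\kappa)$, so $g(N_i)\in[g_+-\kappa/2,\,g_+]$. Thus \eqref{e:tandem} holds for the rest of the phase.

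\smallskip\noindent\emph{Part (c).}
By \eqref{e:W} and $t_{s-1}\le t_s/2$,
\[
q(t_s-t_{s-1})-KW(t_s)\ge qt_s/4\ge8KL/p.
\]
Under the hypothesis of (b), (G6) gives $N_i(t_s)\ge8L/p$ for every action live at $t_s$. By (G2) and (P1), such an action has $\theta_i\notin U_s$.

Otherwise, every action live at $t_{s-1}$ has $\theta_i\in U_s$. For each of them, let $e_i$ be the earlier of $t_s$ and the first date at which it is not live. Then $N_i(e_i)\le\xi_{is}\le2L/p$. If some action were live at $t_s$, then (a) and (G6) would give $\sum_iN_i(e_i)\ge8KL/p$, a contradiction. So no action is live at $t_s$.
\end{proof}

\subsection{All phases}\label{b:all}

We continue to work on $\mathcal G$. Let $\Theta_j$ be the highest cluster that contains some $\theta_i$.

\paragraph{Step 1: sorting clusters from the top.}
Let $s\le\min\{J-j+1,\,J-1\}$. Take $I=\Theta_1\cup\dots\cup\Theta_{J-s+1}$, which contains every $\theta_i$. Call an action live if it has had no report from components $s,\dots,S$. We verify (P1) and (P2) by induction on $s$.

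If $s\ge2$, then $I=U_{s-1}$. By Lemma~\ref{l:phase}(c) for the previous phase, every action has had a report from some component numbered at least $s-1$. For a live action this is component $s-1$, so its posterior is supported on $I$. The same is trivially true if $s=1$. Components before $s$ have constant likelihood on $I$. The posterior of a live action therefore differs from the one defining $g(N_i)$ only by weak evidence. This gives (P1).

For an action that is not live, let $s'\ge s$ be the highest component that has reported. By (G3), $s'\le J$. If $s'<J$, the posterior is $\mu(\cdot\mid U_{s'})$ up to weak evidence. Since $U_{s'}$ is a lower part of $I$, the mean is at most $g(0)+\delta$. If $s'=J$, the value is known and lies in the first band of $\Theta_1$, so it is at most $\min\Theta+\lb-\kappa$. Both cases give (P2).

Lemma~\ref{l:phase}(c) now has the following consequences.
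\begin{itemize}
\item If $j<J$, then by the end of phase $J-j$ every unrevealed action in $\Theta_j$ has had a report from component $J-j$. Its posterior excludes all higher clusters.
\item If $j\ge2$, then by the end of phase $J-j+1$ every action below $\Theta_j$ is publicly known to be below $\Theta_j$. Actions in $\Theta_j$ are live throughout that phase, by (G3) and $U_J\subset\Theta_1$. Each ends the phase with at least $8L/p_{J-j+1}$ signals.
\end{itemize}
These facts persist, so we need nothing from any remaining phases before phase $J$.

\paragraph{Step 2: sorting the best cluster from the bottom.}
For $J\le s\le S+1$, let $I_s=\Theta_j\setminus(U_J\cup\dots\cup U_{s-1})$. For $s\le S$, the set $I_s\cap U_s$ is either empty or the lowest band of $I_s$. The set $I_{S+1}$ is the top band of $\Theta_j$. Now call an action live if its value lies in $\Theta_j$ and has not been revealed.

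Suppose Lemma~\ref{l:phase} applies to phases $J,\dots,s-1$. We claim that at any date in $[t_{s-1},t_S]$, a live action has $\theta_i\in I_s$ and
\begin{equation}\label{e:odds}
\text{posterior odds against $I_s$ of at most }2\eps^3.
\end{equation}
The first assertion follows from Lemma~\ref{l:phase}(c). For the second, let $n$ be the action's count. Clusters above $\Theta_j$ are excluded. On the remaining values, components up to $J-j$ have constant likelihood, and components $J-j+1,\dots,S$ have been silent.

A remaining value outside $I_s$ lies in some $U_{s'}$ with $J-j<s'<s$ and $np_{s'}\ge8L$. For values below $\Theta_j$ this follows from Step 1, and for values in $\Theta_j$ from Lemma~\ref{l:phase}(c). The likelihood of silence at such a value is at most $e^{-np_{s'}}$. At any value in $I_s$ it is at least $e^{-2np_s}$, where $p_{S+1}=0$. The ratio is at most $e^{-np_{s'}/2}\le\eps^4$. The normal components contribute a factor of at most 2, and $\mu(I_s)\ge\alpha\ge\eps$. This proves \eqref{e:odds}.

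For $s\le S$, we can now apply Lemma~\ref{l:phase} with $I=I_s$. Condition (P1) follows from \eqref{e:odds}, the bound on weak evidence, and $2\eps^3\le\delta/2$. An action that is not live is either known to be below $\Theta_j$, or has a value in $\Theta_j$ that was revealed by a component numbered at most $s$, by (G3). Its mean is at most $\min I_s+\lb-\kappa$, which gives (P2). By induction, \eqref{e:odds} holds for $s=S+1$ at date $t_S$.

\subsection{The upper bounds}\label{b:upper}

Take $\alpha=\eps$, and consider dates $t\ge t_S$ on $\mathcal G$. By \eqref{e:odds} and (G5), each unrevealed action in $\Theta_j$ has a mean within $\eps$ of the interval spanned by the top band. No action has a mean above $\max\Theta_j+\eps$. Since the band has diameter at most $\lb-\kappa$, each of these unrevealed actions has $\Gamma_i\ge q$. By (G6), it has $N_i(t)\ge qt/4$ for $t\ge2t_S$.

Actions below $\Theta_j$ are optimal for no taste. They are also never chosen, because the gap below $\Theta_j$ exceeds $\lb+\eps$ for small $\eps$. Revealed actions have $m_{it}=\theta_i$. So for $t\ge2t_S$, (C3) applies with
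\[
e=e_t:=\max_i\sup_{n\ge qt/4}|M_i(n)-\theta_i|.
\]
The posterior mean has mean squared error no larger than that of the average of the normal components. Hence $\Ex(M_i(n)-\theta_i)^2\le\sigma^2/n$, and the martingale $M_i$ converges to $\theta_i$. By Doob's $L^2$ inequality, $\Ex e_t^2\le C\sigma^2/t$. It follows that $r_t\to0$ almost surely on $\mathcal G$, so $V\ge1-C\eps$.

The conclusions at date $t$ use (G6) only up to date $t$. They therefore hold on an event that contains $\mathcal G$ and is determined by the values, the streams and the tastes before $t$. Integrating over $\lambda_t$ and using (C3) gives $\Ex r_t\le C\eps+C\sigma^2/t$ for $t\ge2t_S$. Thus
\[
R_T\le4t_S+C\eps T+C\sigma^2\log T,\qquad t_S\le\sigma^2\le C\eps^{-(D-1)}L^{2S+5}.
\]
Replacing $\eps$ by $\eps/C$ proves part (i). Taking $\eps=\min\{\eps_0,T^{-1/D}\}$ proves the upper bound in part (iii). \qed

\section{Proofs of Remaining Results}\label{app:rest}

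\subsection{Proof of Theorem~\ref{t:sep}}

Write $\Theta=\{v_1<\dots<v_J\}$. It suffices to consider large $T$, since regret always lies between $c$ and $2T$ in the worst case.

\paragraph{Lower bound.}
Take $\Theta'=\Theta$ and $\alpha\le\alpha_0$. Suppose $\phi$ is $\eps$-safe, and apply Lemma~\ref{l:dich} to each triple of consecutive values. If its first alternative holds for some triple, then $h_*\le C\eps$. Otherwise $h(v_k,v_{k+1})\le(C/L)\,h(v_{k+1},v_{k+2})$ for all $k\le J-2$. Also $h(v_{J-1},v_J)\le C/L$, by Lemma~\ref{l:pair}(i). In both cases, $1/h_*\ge cL^{J-1}$.

If $\bar R\ge\sqrt T$, we are done. Otherwise Lemma~\ref{l:reg} shows that $\phi$ is $\eps$-safe with $\eps\le C/\sqrt T$, and that $\bar R\ge c/h_*\ge c(\log T)^{J-1}$.

\paragraph{Upper bound.}
Every cluster is a single point, so Assumption~\ref{a:gen} holds, $D=1$ and $U_J=\varnothing$. Use graded bad news with $\eps=1/T$ and the given $\alpha\le1/e$. Constants may now depend on $\alpha$, and $1/\rho\le CL$.

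Let $v_j$ be the highest realized value, and let $s^*=\min\{J-j+1,\,J-1\}$. Work on $\mathcal G$, using Step 1 of Section~\ref{b:all}. If $j=1$, every value is known at date $t_{s^*}$. If $j\ge2$, then during phase $s^*$ an action of value $v_j$ has odds against $v_j$ of at most
\begin{equation}\label{e:err}
(2/\alpha)\exp(-p_{s^*}N_i(t)).
\end{equation}
These odds are below $\eps^2$ at $t_{s^*}$, and by (G5) they are at most $\eps$ afterwards. Lower actions are by then known to be lower, and are not chosen again. In both cases, $r_t\le2\eps$ from $t_{s^*}$ on.

The dates before $t_{J-2}$ cost at most $2t_{J-2}\le CL^{J-1}$. It remains to bound the loss in phase $J-1$ when $j\le2$. Let $p=p_{J-1}$, and define
\[
w_i(n)=\mathbf 1\{\theta_i=v_1,\ n<\xi_{i,J-1}\}+\mathbf 1\{\theta_i=v_2\}\,(2/\alpha)e^{-pn}.
\]
In this phase an action that is not live is known to have value $v_1$. Together with \eqref{e:err}, this gives $|m_{it}-\theta_i|\le w_i(N_i(t))$ for all $i$. If $j=2$, every live action has $\Gamma_i\ge q$, by Lemma~\ref{l:phase}(b). If $j=1$, every live action has $w_i=1$, and Lemma~\ref{l:phase}(a) applies. In both cases,
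\[
r_t\le2\max_iw_i(N_i(t))\le\frac2q\sum_i\Gamma_i(m_t)\,w_i(N_i(t)).
\]
In expectation we may replace $\Gamma_i(m_t)$ by $\mathbf 1\{i_t=i\}$. Each count $n$ then contributes at most once for each action. The expected loss in this phase, on $\mathcal G$, is therefore at most
\[
\frac2q\sum_i\Ex\sum_{n\ge0}w_i(n)\le\frac Cp\le CL^{J-1}.
\]
The event $\mathcal G^c$ and the dates from $t_{s^*}$ on together contribute at most $C\eps T=C$. \qed

\subsection{Proof of Proposition~\ref{p:delay}}

Constants here may depend on the experiment. During $n$ dates of silence all public means are equal. By exchangeability, choices are then i.i.d.\ uniform and independent of values and signals.

If signals reveal the value, a given action remains unknown with probability $(1-1/K)^n$. Suppose instead that $\Theta$ is finite, and let $h_*>0$ be the least value of $h$ over distinct pairs. By (L2), the maximum likelihood estimate of $\theta_i$ is wrong with probability at most
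\[
|\Theta|\,\Ex e^{-h_*N_i(n)}=|\Theta|\Bigl(1-\frac{1-e^{-h_*}}K\Bigr)^n.
\]
The posterior mean minimizes mean squared error. So in both cases $\Ex(m_{it}-\theta_i)^2\le Ce^{-cn}$ after disclosure, under every prior. By (C3), $R_T\le2n+CTe^{-cn}$. Taking $n=\lceil c^{-1}\log T\rceil$ completes the proof. \qed

\end{document}
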